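# SOLVING A BOUND-CONSTRAINED SQP SUBPROBLEM EXACTLY TAKES LINEARLY MANY BLACK-BOX SOLVES, EVEN WITH RANDOMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncated sequential quadratic programming (SQP) rests on the premise that subproblems with inequality constraints are expensive to solve exactly. We prove this premise for all subproblem solvers, including randomized ones, in a black-box model with exact real arithmetic. The subproblem is a strictly convex quadratic program with $n$ simple bounds and Hessian $H$. In one call, the solver may minimize exactly any quadratic function with Hessian $H+D$, where $D$ is a positive semidefinite matrix of its choice, subject to any linear equalities and up to $n/2$ linear inequalities. An interior-point Newton system is one such call. We show that the worst-case number of calls needed for an exact solution, or for the optimal active set, is of order $n$, the cost of reading all of $H$. This holds even for symmetric M-matrices arbitrarily close to the identity. When $\|H-I\|\le\nu\le 1/n$, we determine the cost of every relative truncation tolerance $\varepsilon$: up to multiplicative and additive constants, it is $\min\{n,\ln(1/\varepsilon)/\ln(1/\nu)\}$. As an application, we construct strongly convex problems on which exact SQP needs order $n$ calls in expectation at every major iteration, while truncated SQP converges locally quadratically with one.

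**Key words.** truncated sequential quadratic programming, interior-point method, active-set method, oracle complexity, randomized lower bound

**AMS subject classifications.** 90C20, 90C55, 90C60, 68Q17

## 1. Introduction

This paper is about the number of minor iterations needed to solve a subproblem of sequential quadratic programming (SQP). We study the simplest subproblem that has inequality constraints, the quadratic program (QP)

$$
\text{minimize}\quad \tfrac12\langle Hx,x\rangle+\langle a,x\rangle\qquad\text{subject to}\quad x\ge 0, \tag{1.1}
$$

where $a\in\mathbf R^n$ and $H$ is symmetric positive definite.

Izmailov and Solodov [11] proposed stopping an interior-point (IP) solver for the subproblem early and "purifying" its iterate, so that complementarity holds exactly. Their motivation is that accurate solutions are costly once inequalities are present, even simple bounds, whereas an equality-constrained QP is a single linear system. Their experiments show savings for one particular solver. It is natural to ask whether the cost belongs to the solver or to the problem. A better barrier, a better guess of the active set, or random sampling might conceivably solve (1.1) exactly with a few linear systems, at least when $H$ is well conditioned. We prove that no black-box method can do so.

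Several kinds of lower bounds are known, and none of them settles this question. The first kind concerns specified families of IP methods. Todd and Ye [19] proved that a class of long-step methods can need order $n^{1/3}$ iterations to reduce the duality gap by a constant factor. Redundant Klee–Minty cubes nearly attain the classical $\sqrt n$ bound for path following [8, 13], and log-barrier methods can take exponentially many iterations [1]. These arguments restrict where the iterates may go.

The second kind applies to arbitrary methods but counts matrix-vector products. For linear systems, there are deterministic bounds [14] and randomized bounds in terms of the condition number [7, 17, 18]. Closest in form to our result is that of Braverman, Hazan, Simchowitz, and Woodworth [4], who showed that randomized methods need order $n$ products to solve an ill-conditioned linear system. Each of these problems is disposed of by one linear solve. Kornowski and Shamir [12] treat a problem with inequality constraints, namely matrix games, but for deterministic methods and again with products only.

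Third, lower bounds for second-order oracles [2] hide a nonquadratic function by a rotation. This device is not available for (1.1), where the only nonlinearity is the known orthant.

In our model, one call solves exactly an auxiliary QP built on $H$, with any number of equalities and up to $n/2$ inequalities. Theorem 2.1 shows that randomized methods need order $n$ calls to solve (1.1) exactly, and it bounds the cost of each truncation tolerance from both sides. To our knowledge, no bound linear in $n$ was previously known for randomized methods, even when the calls are only linear solves. The hard Hessians are M-matrices. For those, Chandrasekaran's method [5] terminates after at most $n$ linear solves, so it is optimal in this model up to a constant factor.

The result has two limitations. It concerns methods that learn about $H$ only through calls, and it is not a bound on arithmetic operations. Also, the bound reaches order $n$ only at exponentially small tolerances. It does not decide whether randomized methods can improve the exponent of the factor $\sqrt n$ in IP bounds at fixed accuracy.

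The proof plants a solution whose components decrease geometrically. We show that its small components can be redrawn without changing the replies the method has received, and almost without changing the probability measure. Several ingredients are borrowed. Comparing probabilities by a local exchange is the switching method of combinatorics. The determinant in Lemma 3.3 is the one familiar from Kac–Rice formulas [3]. The matrix correction in section 4.2 is Powell's symmetric Broyden update [15], and the count in Lemma 4.1 is the determinant argument used for linear bandits [6].

Section 2 describes the model and states the main theorem. Section 3 introduces the random subproblems, and section 4 proves the lower bound. In section 5 we compare exact and truncated SQP on nonlinear problems.

We use the following notation. Norms are Euclidean for vectors and spectral for matrices, and $e_1,\dots,e_n$ is the standard basis of $\mathbf R^n$. A pair $z=(x,\mu)\in\mathbf R^{2n}$ is *complementary* if $x\ge0$, $\mu\ge0$, and $\langle\mu,x\rangle=0$. We write
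$$G_Hz=\mu-Hx.$$
If $\|H-I\|\le1/2$, then $H\succeq I/2$ and $\|G_H\|\le2$. Probability is denoted by $\mathsf P$ and Lebesgue measure by $\operatorname{vol}$.

## 2. The model and the main result

### 2.1. Calls and methods

Fix $\nu\in(0,1/2]$ and consider the problems (1.1) with $\|H-I\|\le\nu$. A method knows $n$, $\nu$, and $a$. In a *call*, it specifies a feasible problem

$$
\text{minimize}\quad \tfrac12\langle (H+D)y,y\rangle+\langle v,y\rangle\qquad\text{subject to}\quad Ay=b,\quad By\le c, \tag{2.1}
$$

where $D$ is symmetric positive semidefinite and $B$ has at most $n/2$ rows. The *reply* is $(y,Hy)$, where $y$ is the solution of (2.1).

A deterministic method chooses the data of each call, and its output, as arbitrary Borel functions of $a$ and the earlier replies. A randomized method may also use an independent random seed. Memory and all other computation are free.

Each of the following operations is one call:

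- multiplying a given vector by $H$ (take $A=I$);
- solving a Newton system $(H+D)y=-v$, for any convex barrier, any weights, and any right-hand side;
- minimizing over the affine hull of a face, as in an active-set method;
- solving (1.1) exactly with any half of the bounds kept and each remaining variable either fixed or free.

The optimality conditions of (2.1) involve $H$ only through $Hy$. Hence

$$
\text{if } H \text{ gives the reply } (y,Hy), \text{ so does every } H'\succ0 \text{ with } H'y=Hy. \tag{2.2}
$$

As in [11], we allow a residual in stationarity but not in complementarity. An *$\varepsilon$-solution* of (1.1) is a complementary pair $(x,\mu)$ with
$$\|Hx+a-\mu\|\le\varepsilon\|a\|.$$
The value $\varepsilon=0$ corresponds to exact solution.

Suppose two complementary pairs have residuals $\omega=Hx+a-\mu$ and $\omega'=Hx'+a-\mu'$. Since $\langle x-x',\mu-\mu'\rangle\le0$ and $H\succeq I/2$, we have

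$$\|x-x'\|\le2\|\omega-\omega'\|. \tag{2.3}$$

### 2.2. The cost of a truncation tolerance

Let $N(n,\nu,\varepsilon)$ be the least $k$ for which some randomized method, using at most $k$ calls, returns an $\varepsilon$-solution with probability at least $1/2$ on every problem with $\|H-I\|\le\nu$. We put $\ln(1/0)=\infty$.

**THEOREM 2.1.** *For all $n\ge1$, $\nu\in(0,1/2]$, and $\varepsilon\in[0,1)$,*

$$
\frac1{13000}\min\left\{n,\frac{\ln(1/\varepsilon)}{\ln(n/\nu)}\right\}-2\;\le\;N(n,\nu,\varepsilon)\;\le\;\min\left\{n,\frac{\ln(1/\varepsilon)}{\ln(1/\nu)}\right\}.
$$

*The lower bound remains true if the off-diagonal entries of $H$ are known to be nonpositive. The upper bound is attained by deterministic methods.*

Thus exact solution costs $\Theta(n)$ calls, however small $\nu$ is. The same is true of finding the optimal active set, since one more call then gives the solution. For $\nu\le1/n$ the two denominators differ by a factor of at most two, so the theorem is sharp up to constants at every tolerance.

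Taking $\nu=1/2$ and $\ln(1/\varepsilon)=n\ln(2n)$ gives another consequence. If a method has a guarantee of $O(n^\alpha\ln^\beta(1/\varepsilon))$ calls on this class, then $\alpha+\beta\ge1$.

*Proof of the upper bound.* With $n$ calls one reads $H$. Alternatively, start from $x^0=0$ and put
$$x^{j+1}=\max\{0,\,x^j-Hx^j-a\},\qquad \mu^{j+1}=x^{j+1}-(x^j-Hx^j-a).$$
For $j\ge1$ the pair $(x^j,\mu^j)$ is complementary and costs $j-1$ calls. Its residual is $(H-I)(x^j-x^{j-1})$. The iteration is a contraction with factor $\nu$, so this residual has norm at most $\nu^j\|a\|$. Take $j=\lceil\ln(1/\varepsilon)/\ln(1/\nu)\rceil$. $\square$

## 3. A family of random subproblems

### 3.1. The distribution

Fix an integer $L$ with $1\le L\le n/16$, and set
$$\lambda=\nu/n,\qquad \delta=\lambda^{50}.$$
Let $\mathcal C$ be the cube of symmetric matrices $H$ for which all entries of $H-I$ lie in $[-\lambda,0]$. Every $H\in\mathcal C$ satisfies $\|H-I\|\le\nu$.

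The *options* with index $j$ are the vectors $(e_j,0)$ and $(0,e_j)$ in $\mathbf R^{2n}$. A *pattern* is a sequence $o=(o_1,\dots,o_{L+1})$ of options with distinct indices, where $o_1$ has the form $(e_j,0)$.

Choose the following independently and uniformly: a pattern $o$, a matrix $H\in\mathcal C$, a vector $\xi\in[1,2]^{L+1}$, and a vector $\zeta\in\mathbf R^n$ with $\|\zeta\|\le\delta^{L+2}$. Define

$$
z=(x,\mu)=\sum_{l=1}^{L+1}\delta^l\xi_l\,o_l,\qquad a=G_Hz+\zeta. \tag{3.1}
$$

The planted pair $z$ is complementary and has residual $\zeta$. Moreover, $\|x\|\ge\delta$ and $\|a\|\le1$.

Given $o$, the triple $(H,\xi,a)$ is uniform on
$$\Omega_o=\{(H,\xi,a)\mid H\in\mathcal C,\ \xi\in[1,2]^{L+1},\ \|a-G_Hz\|\le\delta^{L+2}\}.$$
The volume of $\Omega_o$ does not depend on $o$.

For a deterministic method, let $(y_t,Hy_t)$ be the $t$th reply. Put $Y_t=\operatorname{span}\{y_1,\dots,y_t\}$ and $Y_0=\{0\}$.

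**THEOREM 3.1.** *For every deterministic method making $k\ge1$ calls on the random problem* (3.1),
$$\mathsf P\{\operatorname{dist}(x,Y_k)<\delta^{L+1}\}\le \frac{128k}{L}+\frac1n .$$

The proof occupies section 4. We first derive the main theorem from it.

*Proof of the lower bound in Theorem* 2.1. Let $\varepsilon\le\delta^{L+2}$, and consider a method that outputs $(\hat x,\hat\mu)$ after $k$ calls. Append one call that computes $H\hat x$, so that $\hat x\in Y_{k+1}$. If the output is an $\varepsilon$-solution, then (2.3) gives $\|\hat x-x\|\le4\delta^{L+2}<\delta^{L+1}$. Applying Theorem 3.1 for each value of the seed, we obtain

$$
\mathsf P\{\text{the output is an $\varepsilon$-solution}\}\le\frac{128(k+1)}L+\frac1n. \tag{3.2}
$$

Let $m=\min\{n,\ln(1/\varepsilon)/\ln(n/\nu)\}$. The assertion is trivial if $m<150$. Otherwise take $L=\lfloor m/50\rfloor-2$, so that $\delta^{L+2}\ge\lambda^m\ge\varepsilon$. If the success probability is at least $1/2$, then (3.2) yields $k+1\ge L/260$. Hence $k\ge m/13000-2$. $\square$

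### 3.2. Auxiliary results

The first lemma says that $y$ and $Hy$ cannot be concentrated on the same small set of indices. It is proved by the usual net argument; see, e.g., [20].

**LEMMA 3.2.** *Let $n\ge32$. With probability at least $1-2^{-n}$, the matrix $H$ has the following property:*

$$
\text{for every unit vector } y,\quad \max\{|y_j|,|(Hy)_j|\}\ge\lambda^5 \ \text{ for at least } n/4 \text{ indices } j. \tag{3.3}
$$

*Proof.* Suppose (3.3) fails for $y$. Then there is a set $J$ of $\lfloor n/4\rfloor$ indices such that, on its complement $K$, both $y$ and $Hy$ have norm at most $\lambda^5\sqrt n$. It follows that $\|y_J\|\ge1/2$ and $\|H_{KJ}y_J\|\le3\lambda^5\sqrt n$. So the matrix $W=-H_{KJ}/\lambda$ satisfies $\|Wu\|\le6\lambda^4\sqrt n\le n^{-3}$ for some unit vector $u$.

For fixed $J$, the entries of $W$ are independent and uniform on $[0,1]$, and $\|W\|\le n$. Take an $n^{-4}$-net of the unit sphere with at most $(3n^4)^{n/4}$ points. Some point $u$ of the net must satisfy $\|Wu\|\le2n^{-3}$.

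For a fixed unit vector $u$, the components of $Wu$ are independent. Their densities are at most $\sqrt n$, because some $|u_j|\ge n^{-1/2}$. A union bound over $J$ and the net therefore bounds the failure probability by
$$2^n(3n^4)^{n/4}(4n^{-5/2})^{3n/4}=(3072\,n^{-7/2})^{n/4}\le2^{-n}.\qquad\square$$

The vector $y_t$ depends on the part of $H$ not yet seen. For this reason $H$ is not uniformly distributed given the replies. The next lemma identifies its distribution.

For a transcript $\tau$ of $t$ replies, let $V_\tau$ be the affine space of symmetric matrices that act on $y_1,\dots,y_t$ as recorded in $\tau$. By (2.2), every matrix in $V_\tau\cap\mathcal C$ produces $\tau$.

**LEMMA 3.3.** *Fix $a$ and a deterministic method, and let $H$ be uniform on $\mathcal C$. Given the transcript $\tau$ of the first $t$ replies, $H$ has a density on $V_\tau\cap\mathcal C$ proportional to*
$$J_\tau(H)=\prod_{s=1}^t\det\big(Z_s^{\mathrm T}(H+D_s)Z_s\big).$$
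*Here $D_s$ is the matrix $D$ of the $s$th call, and $Z_s$ has orthonormal columns and is determined by $\tau$. An empty determinant equals one.*

*Proof.* We use induction on $t$, the case $t=0$ being clear. Condition on the first $t-1$ replies. Let $V$ be the corresponding affine space and let $Y=Y_{t-1}$. The data of the next call are now fixed.

If some $H\in V\cap\mathcal C$ gives a solution $y\in Y$, then by (2.2) all of them give the same reply. Nothing changes, and we take $Z_t$ empty. So assume that $y\notin Y$ for all these $H$.

Partition $V\cap\mathcal C$ according to the set of inequalities in (2.1) that are active at $y$. This set can be read from the reply. Fix one part. On this part, $y$ minimizes the objective over a fixed affine space, whose direction space we call $F$. Thus
$$\langle(H+D)p,y\rangle+\langle v,p\rangle=0\qquad\forall p\in F.$$
The equations with $p\in F\cap Y$ are the same for all $H\in V$. They confine $y$ to a fixed affine subspace $y^0+\operatorname{im}Z$, where $Z$ has orthonormal columns. Positive definiteness of $H+D$ gives $\operatorname{im}Z\cap Y=\{0\}$.

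Write $y=y^0+Zu(H)$, where $u(H)$ is determined by

$$Z^{\mathrm T}((H+D)y+v)=0. \tag{3.4}$$

The directions of $V$ are the symmetric matrices $E$ that vanish on $Y$. Differentiating (3.4) gives
$$u'(H)E=-\big(Z^{\mathrm T}(H+D)Z\big)^{-1}Z^{\mathrm T}Ey .$$
Since $y\notin Y$, the vectors $Ey$ fill $Y^\perp$. Since $\operatorname{im}Z\cap Y=\{0\}$, the map $E\mapsto Z^{\mathrm T}Ey$ is therefore onto. It depends only on $y$. Hence the normal Jacobian of $u$ is a positive function of $y$ divided by $\det(Z^{\mathrm T}(H+D)Z)$.

By the coarea formula [9], conditioning on $y$ multiplies the previous density by this determinant, up to normalization, and restricts it to the affine set (3.4). That set is a union of parallel affine spaces on which $Hy$ is constant. By (2.2), the intersection of each of them with $\mathcal C$ lies entirely inside or entirely outside the chosen part. Fubini's theorem now gives the assertion with $Z_t=Z$. $\square$

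## 4. Proof of the lower bound

Fix a deterministic method making $k$ calls. Theorem 3.1 is trivial unless $k<L/128$, so we assume this. Then $n>2000$ and $k+2\le n/8$.

### 4.1. Exposure times

Let $C_i$ be the matrix with columns $G_Ho_1,\dots,G_Ho_i$, so that $\|C_i\|\le2$. Define
$$\rho_t=\operatorname{dist}(x,Y_t),\qquad \sigma_{t,i}=\min\{\|C_i^{\mathrm T}y\|\mid y\in Y_t,\ \|y\|=1\},$$
with $\sigma_{t,i}=\infty$ if $Y_t=\{0\}$. Since $G_H^{\mathrm T}y=(-Hy,y)$, the number $\sigma_{t,i}$ is determined by $o_1,\dots,o_i$ and the first $t$ replies.

Set $g=2000\lambda^{26}$. For a threshold $\theta\in[\lambda^{12},2\lambda^{12}]$ we have $2000\delta/\theta^2\le g$. Call an outcome *regular* if it meets three conditions:

1. Property (3.3) holds.
2. Every entry of $H$ and of $\xi$ is farther than $g$ from the endpoints of its range.
3. All the numbers $\sigma_{t,i}$ and $\rho_t/\delta^i$, for $1\le t\le k$ and $1\le i\le L$, are farther than $g$ from $\theta$.

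The second condition fails with probability at most $2gn^2/\lambda+2gn$. The third involves at most $n^2$ numbers, none of which depends on $\theta$. Averaging over $\theta$, we find a value for which it fails with probability at most $2gn^2/\lambda^{12}$. We fix this value. By Lemma 3.2 and $\lambda\le1/(2n)$,

$$\mathsf P\{\text{the outcome is not regular}\}\le1/n. \tag{4.1}$$

The *exposure time* of level $i\le L$ is
$$T_i=\min\{t\le k\mid \sigma_{t,i}<\theta\ \text{ or }\ \rho_t<\theta\delta^i\},$$
with $T_i=\infty$ if there is no such $t$. Because $\rho_0\ge\delta$, we have $1\le T_1\le\dots\le T_L$.

We shall see that before time $T_i$ the method knows almost nothing about $o_{i+1}$. As a result, an exposure is followed with constant probability by one of two events:

- $\mathcal A_i$: some unit $y\in Y_k$ satisfies $\|C_i^{\mathrm T}y\|\le2\theta$ and $|\langle G_Ho_{i+1},y\rangle|\ge\lambda^5/2$;
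- $\mathcal B_i$: some $t\in\{1,\dots,k\}$ satisfies $\theta\delta^{i+1}\le\rho_t<\theta\delta^i$.

Only a few of these events can occur in one run.

**LEMMA 4.1.** *Every outcome belongs to $\mathcal A_i\cup\mathcal B_i$ for at most $4k$ values of $i\le L$.*

*Proof.* Each $t$ accounts for at most one $\mathcal B_i$, so at most $k$ of these events occur.

If $Y_k=\{0\}$, no $\mathcal A_i$ occurs. Otherwise let the columns of $U$ be an orthonormal basis of $Y_k$, and put
$$M_i=I+\theta^{-2}U^{\mathrm T}C_iC_i^{\mathrm T}U.$$
The determinants $\det M_i$ are nondecreasing in $i$ and lie between $1$ and $(1+4\theta^{-2})^k\le\theta^{-3k}$.

Suppose $\mathcal A_i$ occurs with $y=Uu$, and let $p=U^{\mathrm T}G_Ho_{i+1}$. Then $\langle M_iu,u\rangle\le5$, and the Cauchy–Schwarz inequality gives
$$
\frac{\det M_{i+1}}{\det M_i}=1+\frac{\langle M_i^{-1}p,p\rangle}{\theta^2}\ge\frac{\langle p,u\rangle^2}{\theta^2\langle M_iu,u\rangle}\ge\frac{\lambda^{10}}{20\theta^2}\ge\frac1\theta .
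$$
Thus at most $3k$ of the events $\mathcal A_i$ occur. $\square$

### 4.2. Exchanging the unexposed levels

Primes will mark quantities that belong to a modified problem.

**PROPOSITION 4.2.** *Let $1\le i\le L$, and let the patterns $o$ and $o'$ have the same first $i$ entries. Let $R\subset\Omega_o$ be the set of regular outcomes with $T_i\le k$. There is a Borel map $\Phi:R\to\Omega_{o'}$, $(H,\xi,a)\mapsto(H',\xi',a)$, with the following properties, where $t=T_i$.*

(i) *The two problems give the same first $t-1$ replies, and hence the same data for the $t$th call.*

(ii) *We have $|\rho_t'-\rho_t|\le g\delta^i$. For each unit $y\in Y_t$ there is a unit $y'\in Y_t'$ with $\|G_{H'}^{\mathrm T}y'-G_H^{\mathrm T}y\|\le g$.*

(iii) *For every Borel set $\mathcal E\subset\Omega_{o'}$, we have $\operatorname{vol}\mathcal E\ge\frac12\operatorname{vol}\Phi^{-1}(\mathcal E)$.*

*Proof.* Let $Y=Y_{t-1}$ and $\rho=\rho_{t-1}$, and let $P$ be the orthogonal projector onto $Y$. By the definition of $T_i$,

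$$\sigma_{t-1,i}\ge\theta,\qquad\rho\ge\theta\delta^i. \tag{4.2}$$

*Construction.* Replacing $o$ by $o'$ changes the planted pair by
$$\Delta=\sum_{l>i}\delta^l\xi_l(o_l'-o_l),\qquad\|\Delta\|\le5\delta^{i+1}.$$
We cancel the effect of this change on $Y$ by adjusting the first $i$ levels. By (4.2), the map $PC_i:\mathbf R^i\to Y$ is onto. The least-norm solution $s$ of
$$PC_is=-PG_H\Delta$$
satisfies $\|s\|\le10\delta^{i+1}/\theta$.

Put $\xi_l'=\xi_l+s_l/\delta^l$ for $l\le i$, and $\xi_l'=\xi_l$ for $l>i$. Each $\xi_l$ moves by at most $10\delta/\theta\le g$. Let $z'=(x',\mu')$ be the pair planted by $o'$ and $\xi'$. Then

$$\|z'-z\|\le\eta:=15\delta^{i+1}/\theta\le\rho/2,\qquad w:=G_H(z'-z)\in Y^\perp. \tag{4.3}$$

Let $q=(I-P)x$ and $q'=(I-P)x'$, so that $\|q\|=\rho$ and $\|q'\|\ge\rho/2$. Define $H'=H+E$, where

$$
E=\frac{wq'^{\mathrm T}+q'w^{\mathrm T}}{\|q'\|^2}-\frac{\langle w,q'\rangle}{\|q'\|^4}\,q'q'^{\mathrm T}. \tag{4.4}
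$$

The matrix $E$ is symmetric, has rank at most two, vanishes on $Y$, and satisfies $Ex'=w$. Furthermore,

$$\|E\|\le\frac{3\|w\|}{\|q'\|}\le\frac{12\eta}\rho\le\frac{180\delta}{\theta^2}\le\frac g9. \tag{4.5}$$

We have $G_{H'}z'=G_Hz'-w=G_Hz$. So the same $a$ corresponds to the same $\zeta$ in both problems. By regularity, $(H',\xi',a)\in\Omega_{o'}$. Since $E$ vanishes on $Y$, assertion (i) follows from (2.2).

*The next reply.* Adding the variational inequalities that characterize $y_t$ and $y_t'$ gives
$$\langle(H'+D_t)(y_t'-y_t),\,y_t'-y_t\rangle\le-\langle Ey_t,\,y_t'-y_t\rangle .$$
Consequently,
$$\|y_t'-y_t\|\le2\|Ey_t\|\le2\|E\|\,\|(I-P)y_t\|.$$
Level $i$ becomes exposed at time $t$, so $y_t\notin Y$. The last estimate then shows that $y_t'\notin Y$. It also shows that the unit vectors $u$ and $u'$ along $(I-P)y_t$ and $(I-P)y_t'$ satisfy $\|u'-u\|\le4\|E\|$.

A unit vector in $Y_t$ has the form $y=p+\alpha u$ with $p\in Y$. Then $y'=p+\alpha u'$ is a unit vector in $Y_t'$, and
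$$\|G_{H'}^{\mathrm T}y'-G_H^{\mathrm T}y\|\le2\|y'-y\|+\|E\|\le9\|E\|\le g .$$
Next, $\rho_t=\|(I-uu^{\mathrm T})q\|$ and $\rho_t'=\|(I-u'u'^{\mathrm T})q'\|$. By (4.3) and (4.5),
$$|\rho_t'-\rho_t|\le\eta+8\|E\|\rho\le97\eta\le g\delta^i .$$
This proves (ii).

We also claim that

$$T_i'=t. \tag{4.6}$$

For $r<t$ we have $\sigma'_{r,i}=\sigma_{r,i}$ and $|\rho_r'-\rho_r|\le\eta\le g\delta^i$. By the third regularity condition, level $i$ is not exposed before time $t$ in the modified problem. The same condition gives $\sigma_{t,i}<\theta-g$ or $\rho_t<(\theta-g)\delta^i$. So (ii) shows that the level is exposed at time $t$, which proves (4.6).

*Volume.* By (4.6), the subsets of $R$ with different values of $T_i$ have disjoint images. It suffices to treat one value $t$.

Decompose Lebesgue measure according to $a$ and the transcript $\tau$ of the first $t-1$ replies. By Lemma 3.3, the measure on each fiber is a constant multiple of $J_\tau(H)\,dH\,d\xi$, with $H\in V_\tau\cap\mathcal C$. By (i), $\Phi$ preserves the fibers. We examine it on one fiber.

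The operators $PG_H$ and $PC_i$ are constant on the fiber. Thus $s$ is a linear function of $(\xi_l)_{l>i}$ alone, and $\xi\mapsto\xi'$ is a shear with determinant one.

For fixed $\xi$, the vectors $z$, $z'$, and $q'$ are fixed. The vector $w$ is affine in $H$, with linear part $\dot H\mapsto-\dot H(x'-x)$. Hence $H\mapsto H'$ is affine. By (4.4), its linear part is the identity plus an operator of rank at most $n$. That operator has norm at most $3\eta/\|q'\|\le g$ with respect to the spectral norm. So $\Phi$ is injective on the fiber, and its Jacobian determinant has absolute value at least $(1-g)^n$.

Finally, each matrix in the product $J_\tau$ is at least $I/2$. It is changed by a symmetric matrix of rank at most two and norm at most $g$. Therefore $J_\tau(H')\ge(1-2g)^{2k}J_\tau(H)$.

Altogether, $\Phi$ multiplies the measure of any subset of $R$ in the fiber by at least $(1-2g)^{3n}\ge1/2$. Integration over the fibers proves (iii). $\square$

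### 4.3. Completion of the proof

We now redraw the levels beyond $i$ at random.

**PROPOSITION 4.3.** *For $1\le i\le L$,*
$$\mathsf P(\mathcal A_i\cup\mathcal B_i)\ge\tfrac1{32}\,\mathsf P\{T_i\le k\text{ and the outcome is regular}\}.$$

*Proof.* Fix a regular outcome $(o,H,\xi,a)$ with $t=T_i\le k$. Draw $o'$ uniformly among the patterns that begin with $o_1,\dots,o_i$. Then $o'_{i+1}$ is uniform on the $2(n-i)$ options with unused indices. We show that, with probability at least $1/16$, the image under $\Phi$ lies in $\mathcal A_i\cup\mathcal B_i$.

*Case 1: $\sigma_{t,i}<\theta$.* Take a unit $y\in Y_t$ with $\|C_i^{\mathrm T}y\|<\theta$. By (3.3), at least $n/4-L\ge n/8$ of the available options satisfy $|\langle G_Ho'_{i+1},y\rangle|\ge\lambda^5$. For any such choice, the vector $y'\in Y_t'$ from Proposition 4.2(ii) satisfies
$$\|C_i'^{\mathrm T}y'\|\le\theta+g\le2\theta,\qquad|\langle G_{H'}o'_{i+1},y'\rangle|\ge\lambda^5-g\ge\lambda^5/2 .$$
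So the image lies in $\mathcal A_i$.

*Case 2: $\rho_t<\theta\delta^i$.* Regularity and Proposition 4.2(ii) give $\rho_t'<\theta\delta^i$. It remains to bound $\rho_t'$ from below.

Let $(D,v,A,b,B,c)$ be the data of the $t$th call. Whatever the Hessian is, the optimality conditions of (2.1) place the reply in the subspace
$$
S=\{(y,h)\mid Ay\in\operatorname{span}\{b\},\ \ h+Dy\in\operatorname{span}\{v\}+\operatorname{im}A^{\mathrm T}+\operatorname{im}B^{\mathrm T}\}.
$$
Its dimension is at most
$$(n-\operatorname{rank}A+1)+(1+\operatorname{rank}A+n/2)=3n/2+2.$$

Let $\Sigma$ be the span of $S$, the first $t-1$ replies, the vector $(0,a)$, and both options of each index used in $o_1,\dots,o_i$. This subspace does not depend on $o'$, and
$$\dim\Sigma\le3n/2+2+k+2L\le7n/4 .$$

The $2n$ options form an orthonormal basis of $\mathbf R^{2n}$. Their squared distances to $\Sigma$ therefore add up to at least $n/4$. Those at distance less than $1/4$ contribute at most $n/8$. Hence at least $n/8$ options are at distance at least $1/4$ from $\Sigma$, and all of them have unused indices.

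Suppose $o'_{i+1}$ is one of these options. The first $i$ terms of $z'$ lie in $\Sigma$, and the terms beyond level $i+1$ have total norm at most $3\delta^{i+2}$. Thus
$$\operatorname{dist}(z',\Sigma)\ge\delta^{i+1}/4-3\delta^{i+2}.$$

On the other hand, let $y$ be the point of $Y_t'$ nearest to $x'$. By Proposition 4.2(i), $(y,H'y+a)\in\Sigma$. Since $\mu'=H'x'+a-\zeta$, we have
$$\operatorname{dist}(z',\Sigma)\le\|(x'-y,\ H'(x'-y)-\zeta)\|\le2\rho_t'+\delta^{i+2}.$$
The two estimates give $\rho_t'\ge\delta^{i+1}/10\ge\theta\delta^{i+1}$. So the image lies in $\mathcal B_i$.

In both cases, at least $n/8$ of at most $2n$ equally likely options are favorable, as claimed.

Now apply Proposition 4.2(iii), with $\mathcal E$ the part of $\Omega_{o'}$ on which $\mathcal A_i\cup\mathcal B_i$ occurs, and average over $(o,o')$. The pattern $o'$ is uniformly distributed, and all the sets $\Omega_o$ have the same volume. The assertion follows with the constant $\frac12\cdot\frac1{16}$. $\square$

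*Proof of Theorem* 3.1. Combining Lemma 4.1, Proposition 4.3, estimate (4.1), and the inequality $T_i\le T_L$, we obtain
$$4k\ge\sum_{i=1}^L\mathsf P(\mathcal A_i\cup\mathcal B_i)\ge\frac L{32}\left(\mathsf P\{T_L\le k\}-\frac1n\right).$$
If $\rho_k<\delta^{L+1}$, then $\rho_k<\theta\delta^L$, and so $T_L\le k$. The assertion follows. $\square$

*Remark* 4.1. The limit on the number of inequalities in (2.1) was used only to bound $\dim S$. Some limit is necessary, because with $n$ inequalities one call solves (1.1). The hard problems are not degenerate: $(H,a)$ has a density, so strict complementarity holds in (1.1) almost surely.

## 5. Exact versus truncated SQP

Consider minimizing a smooth function $f$ subject to $x\ge0$. The SQP subproblem at $x^j$ is (1.1) with
$$H=f''(x^j),\qquad a=f'(x^j)-f''(x^j)x^j .$$
The local truncation test of [11, (2.15)] asks for a complementary pair whose residual in this subproblem is at most $\varphi(r)$. Here $r$ is the natural residual at the current iterate, and $\varphi(r)=O(r^2)$ is the choice that yields quadratic convergence. For a complementary iterate, $r=\|f'(x^j)-\mu^j\|$.

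Near a solution this test is cheap to meet. The step below is the known primal-dual active-set, or semismooth Newton, step [10, 16], followed by purification. We include it for comparison with the lower bound.

**PROPOSITION 5.1.** *Let $f''$ be Lipschitz continuous, with $f''\succeq I/2$. Starting from a complementary pair near the primal-dual solution $(\bar x,\bar\mu)$, one call per major iteration suffices to meet the test with $\varphi(r)=O(r^2)$ and to obtain quadratic convergence.*

*Proof.* Let $K=\{l\mid x_l^j\ge\mu_l^j\}$. Minimize the objective of the subproblem subject to $y_l=0$ for $l\notin K$. Put $w=Hy+a$ and
$$x^{j+1}=\max\{0,y\},\qquad\mu^{j+1}=\max\{0,w\}.$$
This pair is complementary because $w_K=0$.

Near the solution, $\bar\mu_K=0$ and $\bar x_l=0$ for $l\notin K$. Also, $H\bar x+a-\bar\mu=O(\|x^j-\bar x\|^2)$. The identity
$$H_{KK}(y-\bar x)_K=-(H\bar x+a)_K$$
then shows that $y-\bar x$ and $w-\bar\mu$ are $O(\|x^j-\bar x\|^2)$. The same bound follows for the error of the new pair and for its residual in the subproblem. Finally, strong convexity gives $\|x^j-\bar x\|\le2r$, as in (2.3). $\square$

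For exact SQP, the cost can stay linear in $n$ throughout the run.

**THEOREM 5.2.** *There is an absolute constant $c>0$ such that, for all sufficiently large $n$, there are a point $x^0$ and a random $C^3$ function $f$ with the following properties.*

(i) *The Hessian $f''$ is Lipschitz continuous and $\|f''-I\|\le1/2$ everywhere. The exact SQP iterates from $x^0$ converge at least quadratically to the solution $\bar x=0$ and never reach it.*

(ii) *Consider any randomized subproblem solver that always returns the exact solution and accesses the current Hessian only through calls. At every major iteration it makes at least $cn$ calls in expectation, even if it is given all the data of the earlier subproblems.*

*Proof.* Let $x^0=r_0e_1$, where $r_0$ is a small absolute constant. Given $x^j\neq0$, put $r_j=\|x^j\|$. Draw $(H_j,\tilde a_j)$ afresh from the distribution of section 3.1, with $\nu=r_j^2$ and $L=\lfloor n/16\rfloor$. Set $a_j=r_j^3\tilde a_j$, and let $x^{j+1}$ solve (1.1) with the data $(H_j,a_j)$.

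By (2.3), $x^{j+1}/r_j^3$ is within $2\delta^{L+2}$ of the planted point, whose norm lies in $[\delta,3\delta]$. Hence $0<r_{j+1}\le r_j^3$.

Choose a smooth radial function $\chi$ that equals one near the origin and vanishes outside the ball of radius $1/2$. Define
$$
f(x)=\tfrac12\|x\|^2+\sum_{j\ge0}\chi\!\left(\frac{x-x^j}{r_j}\right)\Big(\tfrac12\langle(H_j-I)x,x\rangle+\langle a_j,x\rangle\Big).
$$
The terms of the sum have disjoint supports. For $p\le3$, the $p$th derivative of the $j$th term is bounded by an absolute constant times $r_j^{4-p}$. So $f\in C^3$, its third derivative is bounded, and $f'(0)=0$. If $r_0$ is small enough, then $\|f''-I\|\le1/2$. The SQP subproblem at $x^j$ has exactly the data $(H_j,a_j)$. This proves (i).

Given the earlier subproblems, the current one is the random problem of section 3.1, with $a$ multiplied by a known number. By (3.2), an exact solver finishes within $\lfloor L/512\rfloor-1$ calls with probability at most $1/4+1/n$. This proves (ii). $\square$

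*Remark* 5.1. The solution $\bar x$ in Theorem 5.2 satisfies the linear independence constraint qualification and strong second-order sufficiency, so the local theory of [11] applies to it. It violates strict complementarity, and this is unavoidable. Under strict complementarity, the call in Proposition 5.1 would eventually solve each subproblem exactly. Without it, truncation can save a factor of order $n$ over every exact black-box solver at every major iteration. No larger factor is possible for a truncated method that makes at least one call per iteration, since $n$ calls always suffice.

## REFERENCES

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 140–178.

[2] Y. Arjevani, O. Shamir, and R. Shiff, *Oracle complexity of second-order methods for smooth convex optimization*, Math. Program., 178 (2019), pp. 327–360.

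[3] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, Hoboken, NJ, 2009.

[4] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, in Proceedings of COLT, 2020; arXiv:1911.02212.

[5] R. Chandrasekaran, *A special case of the complementary pivot problem*, Opsearch, 7 (1970), pp. 263–268.

[6] V. Dani, T. P. Hayes, and S. M. Kakade, *Stochastic linear optimization under bandit feedback*, in Proceedings of COLT, 2008.

[7] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[8] A. Deza, E. Nematollahi, and T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Math. Program., 113 (2008), pp. 1–14.

[9] H. Federer, *Geometric Measure Theory*, Springer-Verlag, New York, 1969.

[10] M. Hintermüller, K. Ito, and K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim., 13 (2002), pp. 865–888.

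[11] A. F. Izmailov and M. V. Solodov, *A truncated SQP method based on inexact interior-point solutions of subproblems*, SIAM J. Optim., 20 (2010), pp. 2584–2613.

[12] G. Kornowski and O. Shamir, *The oracle complexity of simplex-based matrix games*, arXiv:2412.06990.

[13] M. Mut and T. Terlaky, *A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes*, Optimization Online, 2014.

[14] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), pp. 153–175.

[15] M. J. D. Powell, *A new algorithm for unconstrained optimization*, in Nonlinear Programming, J. B. Rosen, O. L. Mangasarian, and K. Ritter, eds., Academic Press, New York, 1970, pp. 31–65.

[16] L. Qi and J. Sun, *A nonsmooth version of Newton's method*, Math. Program., 58 (1993), pp. 353–367.

[17] O. Shamir, *A simple complexity lower bound for solving $Ax=b$*, arXiv:2609.10874, 2026.

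[18] M. Simchowitz, *On the randomized complexity of minimizing a convex quadratic function*, arXiv:1807.09386, 2018.

[19] M. J. Todd and Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Ann. Oper. Res., 62 (1996), pp. 233–252.

[20] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, Cambridge, UK, 2018.
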